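# Stochastic Population Update Can Keep SMS-EMOA from Converging on Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic population update lets a multi-objective evolutionary algorithm discard the worst member of a random subset instead of the worst member overall. Bian, Zhou, Li and Qian proved that this can give exponential speed-ups when the population is larger than the Pareto front. We show that with a smaller population it can turn polynomial running time into exponential running time, even for linear objectives. We study their version of SMS-EMOA, which uses mutation only, a fixed reference point, and a subset of half the solutions.

For every constant $h$ we construct a bi-objective knapsack instance on $n$ bits, with polynomially bounded integer coefficients and a front of size $\Theta(n^{2h+3})$, on which the following holds for all population sizes $5\le\mu\le c_hn^h$. The deterministic update places the whole population on the inner part of the front, which omits only $O(n)$ extreme points, in expected polynomial time. The stochastic update, with overwhelming probability, stays at Hamming distance $\Omega(n)$ from every inner Pareto optimal solution for $2^{\Omega(n)}$ generations. For constant $\mu\ge5$, a similar lower bound holds on all linear problems in which every bit is conflicting and the coefficients have bounded ratios, for targets with linearly many ones and zeros. Finally, one extra dominance test restores our polynomial upper bounds while keeping the known speed-up on OneJumpZeroJump.

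## 1 Introduction

A problem with conflicting objectives has a whole set of optimal trade-offs, its Pareto front. Multi-objective evolutionary algorithms (MOEAs) search for this set with a population of fixed size. In combinatorial problems the front is often far larger than the population, and the realistic aim is a well-spread selection of Pareto optimal solutions.

Which solutions are kept is decided by the population update. SMS-EMOA [2] creates one offspring per generation and removes the solution that is worst by non-dominated sorting and hypervolume contribution. Bian, Zhou, Li and Qian [1] proposed applying this rule to a random half of the solutions only. Dominated solutions can then survive, and they proved exponential speed-ups on OneJumpZeroJump and bi-objective RealRoyalRoad. They suggested that the benefit may hold more generally.

Their theorems on the stochastic update assume a population at least twice as large as the front. This assumption ensures that no point of the front is lost once found. One might therefore expect a smaller population to cost only some of the points found, which an archive could store.

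In this paper, we prove that a smaller population can prevent the points from being found at all. Table 1 summarizes the results. Both of our problems have linear objectives, and in both, every non-optimal solution is dominated by a solution at constant Hamming distance.

**Table 1.** Expected number of generations of SMS-EMOA. Upper bounds are for filling the population with distinct targets. Lower bounds are for generating a single target. The guarded update is defined in Section 5.

| | LayeredKnapsack, $5\le\mu\le c_hn^h$ | TiltedOneMinMax, constant $\mu\ge5$ |
|---|---|---|
| Targets | Pareto optima, except $O(n)$ extreme points of the front | Pareto optima with at least $4^{-\mu}n$ ones and $4^{-\mu}n$ zeros |
| Deterministic | $O(\mu n^{12h+19})$ [Thm 1] | $O(n^5)$ [Thm 3] |
| Stochastic | $2^{\Omega(n)}$ [Thm 2] | $2^{\Omega(n)}$ [Thm 4] |
| Guarded | $O(\mu n^{12h+19})$ [Thm 5] | $O(n^5)$ [Thm 5] |

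Since $h$ is arbitrary, no fixed polynomial population size suffices for all such problems. In terms of the front size $M$, the condition $\mu\ge2M+1$ cannot in general be weakened to $\mu\ge M^{1/2-\varepsilon}$, even if only one inner Pareto optimal solution is wanted.

The cause is that hypervolume contributions are computed inside the sample. When a parent competes with an incomparable child, the winner depends on which of their neighbors were sampled. Good solutions are thus continually replaced by their own mutants, and near a Pareto optimal solution almost every mutation leads away from it.

Earlier analyses of the stochastic update give upper bounds. Zheng and Doerr [3] improved the bound of [1] and observed that the proven gain fades with many objectives. Ren et al. [4] improved it further. They also pointed out that good solutions may be lost, and showed that an archive permits small populations on OneJumpZeroJump, for a variant with crossover that protects boundary points. Opris [6] extended the speed-up to NSGA-III, and Li, Zheng and Doerr [5] proposed aging as an alternative. To our knowledge, no published result shows a super-polynomial slowdown caused by the stochastic update.

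It has long been known that bounded populations can deteriorate [8, 9], and hypervolume decreases in SMS-EMOA have been studied empirically [10]. The exponential lower bound for NSGA-II on OneMinMax [7] concerns covering a front on which every solution is already optimal. Our bounds concern reaching the front. They build on the negative drift method for populations [11, 12, 13]. The main work is to bound the reproduction of a solution uniformly over all population states.

Section 2 gives the preliminaries. Section 3 treats polynomial population sizes and Section 4 constant ones. Section 5 presents the guarded update, and Section 6 concludes.

## 2 Preliminaries

This section defines the algorithm and the two problems, and proves two general lemmas.

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,f_2):\{0,1\}^n\to\mathbb R_{\ge0}^2$. A solution $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ in both components, and *dominates* $y$ if also $f(x)\ne f(y)$. Two solutions are *incomparable* if neither weakly dominates the other. A solution is *Pareto optimal* if nothing dominates it. The objective vectors of these solutions form the *Pareto front*.

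We write $d(x,y)$ for the Hamming distance, $|x|_1$ and $|x|_0$ for the numbers of ones and zeros, and $[a..b]$ for $\{a,\dots,b\}$. Throughout, $n$ is sufficiently large.

### 2.2 SMS-EMOA and Stochastic Population Update

As in [1], the reference point is $(-1,-1)$. The hypervolume $HV(S)$ of a multiset $S$ is the area of $\bigcup_{x\in S}[-1,f_1(x)]\times[-1,f_2(x)]$. The *contribution* of a member is the area lost by removing it. If $x_1,\dots,x_j$ are pairwise incomparable and ordered by increasing $f_1$, then the contribution of $x_i$ is

$$\big(f_1(x_i)-f_1(x_{i-1})\big)\big(f_2(x_i)-f_2(x_{i+1})\big),\qquad f_1(x_0)=f_2(x_{j+1}):=-1.\tag{1}$$

To find the *worst* member of $S$, split $S$ into layers by repeatedly extracting its non-dominated members, and take a member of least contribution within the last layer. Ties may be broken arbitrarily.

Call a member *redundant* if another member weakly dominates it. We will often use the following fact (cf. [3]).

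**(R)** If $S$ has a redundant member, then its worst member is redundant.

Indeed, with several layers the worst member is dominated. With one layer, exactly the redundant members have contribution zero.

**Algorithm 1 (SMS-EMOA).** Start with a multiset $P_0$ of $\mu$ independent uniformly random solutions. In generation $t=0,1,\dots$:

1. Choose a parent uniformly from $P_t$.
2. Create the offspring $x'$ by flipping each of its bits independently with probability $1/n$. Let $Q=P_t\cup\{x'\}$.
3. Obtain $P_{t+1}$ by removing one member of $Q$.

The *deterministic update* removes the worst member of $Q$. The *stochastic update* [1] draws a uniformly random *sample* of $s=\lfloor(\mu+1)/2\rfloor$ members of $Q$ without replacement, and removes the worst member of the sample.

**Lemma 1.** *Let $\mu\ge5$.*

*(a) Given $j$ disjoint groups of one to three members of $Q$, the probability that no group lies entirely in the sample is at most $35/j$.*

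*(b) If $\mu+1\ge4(j+1)$, then any prescription of which of $j$ given members are sampled is met with probability at least $4^{-j}$.*

**Proof.** (a) Each group is sampled with probability at least $\frac{s}{\mu+1}\cdot\frac{s-1}{\mu}\cdot\frac{s-2}{\mu-1}\ge\frac37\cdot\frac13\cdot\frac15=\frac1{35}$. Conditioning on one group being sampled can only lower the probability for another. So the number $X$ of sampled groups has variance at most $\mathbb EX$, and Chebyshev's inequality gives $\Pr(X=0)\le1/\mathbb EX$.

(b) Reveal the $j$ members one at a time. Each has its prescribed status with conditional probability at least $(s-j)/(\mu+1)\ge1/4$. ∎

### 2.3 LayeredKnapsack and TiltedOneMinMax Problems

In the first problem, a solution chooses a subset of $n$ items, and we want high profit and low weight.

**Definition 1 (LayeredKnapsack).** Let $h\ge1$ be a constant integer and $n=(2h+4)m$. The items are:

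- for each *level* $l\in[0..2h+1]$ and each $i\in[1..m]$, an item $(l,i)$ of weight $im^l$ and bonus $(l+1)(im^l)^2$;
- $m$ *gold* items of weight 1, each with bonus one more than the total bonus of all level items;
- $m$ *plain* items of weight 1 and bonus 0.

Let $w(x)$ and $q(x)$ be the total weight and bonus chosen by $x$. Put $L=w(1^n)$, $\Lambda=L+1$ and $W=3(q(1^n)+1)\Lambda$. The objectives are

$$f_1(x)=W\,w(x)+q(x),\qquad f_2(x)=L-w(x).$$

We have $L=\Theta(n^{2h+3})$, $q(1^n)=O(n^{4h+6})$ and $W=O(n^{6h+9})$. Since $W>q(1^n)$, a solution $x$ weakly dominates $y$ exactly when $w(x)=w(y)$ and $q(x)\ge q(y)$. A Pareto optimal solution is called *inner* if its weight lies in $[m..L-m]$.

**Lemma 2.** *LayeredKnapsack has the following properties.*

*(a) Every solution that is not Pareto optimal is dominated by one at Hamming distance at most $2h+4$.*

*(b) From a Pareto optimal solution of weight $p$, each weight $p\pm1$ in $[0..L]$ is reached by one bit flip. In particular, the front has $L+1$ points.*

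*(c) For each $p\in[m..L-m]$ there is exactly one Pareto optimal solution of weight $p$. It contains all gold items and no plain item.*

**Proof.** Let $(l,0)$ stand for no item. To *raise* a level $l$ that is not full, take its smallest missing item $(l,i)$ and put it in place of $(l,i-1)$. This adds weight $m^l$ and bonus at least $(l+1)m^{2l}$. To *lower* a non-empty level, replace its smallest chosen item $(l,i)$ by $(l,i-1)$.

Each of the following moves flips at most $2h+4$ bits, preserves the weight and increases the bonus.

1. Suppose $(l,i)$ is the smallest chosen item of its level, $i<j<m$, and $(l,j)$ is chosen but $(l,j+1)$ is not. Lower the level and replace $(l,j)$ by $(l,j+1)$. The gain is $2(l+1)m^{2l}(j-i+1)$.
2. Suppose $(l,m)$ is chosen, and level $l+1$ exists and is not full. Drop $(l,m)$ and raise level $l+1$. The gain is at least $m^{2l+2}$.
3. Suppose a plain item is chosen and level 0 is not full. Drop the item and raise level 0.
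4. Suppose a gold item is missing and a non-gold item is chosen. Add the gold item and drop a plain item. If no plain item is chosen, instead lower the lowest non-empty level $l$ and add $(l',m-1)$ for all $l'<l$.

Call a solution *terminal* if no move applies. Every Pareto optimal solution is terminal.

Consider a terminal solution. By move 1, each level consists of a possibly empty top segment $(l,j),\dots,(l,m)$ and at most one further item. Such a set is determined by its weight, since it is what the greedy choice from the largest item downward produces.

By move 2, if a level contains its largest item, then all higher levels are full. Suppose some level is not full, and let $l$ be the highest such level. Each lower level then misses its largest item, so it has at most one item. The indices of these items are the base-$m$ digits of a number below $m^l$. Hence levels $0,\dots,l$ together weigh less than a full level $l$. The total weight of the chosen level items therefore determines $l$, the weight of level $l$, and the digits, and so it determines these items.

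By move 4, a non-gold item is chosen only if all gold items are. By moves 3 and 2, a plain item is chosen only if all levels are full. So the weight of a terminal solution determines its level items and its numbers of gold and plain items. All terminal solutions of one weight thus have the same bonus, and all are Pareto optimal. This proves (a).

A terminal solution with $p<L$ misses a plain item, and one with $p>0$ contains a gold item. This gives the flips in (b), and by induction every weight in $[0..L]$ occurs. Finally, a missing gold item forces $p<m$, and a chosen plain item forces $p>L-m$. This gives (c). ∎

The second problem is OneMinMax with unequal coefficients in one objective.

**Definition 2 (TiltedOneMinMax).** $f_1(x)=\sum_{i=1}^n(n+i)x_i$ and $f_2(x)=|x|_0$.

Its Pareto optimal solutions are $z_j=0^{n-j}1^j$ for $j\in[0..n]$. Any other solution is dominated by the result of swapping a one with a later zero.

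### 2.4 Two Lemmas Used in the Proofs

The upper bounds use the familiar fact that the deterministic update never decreases the hypervolume [2, 14]. Call a population *$\ell$-stable* if its hypervolume cannot be increased by replacing one member with a solution within Hamming distance $\ell$ of some member.

**Lemma 3.** *Let $f$ be integer-valued and $V=HV(\{0,1\}^n)$. Suppose the update always satisfies*

$$HV(P_{t+1})=\max_{z\in Q}HV(Q\setminus\{z\}).\tag{2}$$

*Then the expected total number of generations whose population is not $\ell$-stable is at most $e\mu n^\ell V$. The deterministic update satisfies (2).*

**Proof.** Under (2), $HV(P_t)$ is a non-decreasing integer in $[0..V]$. If $P_t$ is not $\ell$-stable, an improving offspring is created with probability at least $1/(e\mu n^\ell)$. This gives the bound.

The deterministic update satisfies (2) by (R) if $Q$ has a redundant member, and by definition otherwise. ∎

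For the lower bounds, we group individuals into *clans*. Every initial individual, and every offspring that differs from its parent, founds a new clan. An offspring equal to its parent joins the parent's clan. The *fertility* of a clan is the number of generations whose parent belongs to it.

The next lemma adapts Lehre's negative drift theorem for populations [11] to clans. It uses the exponential potential of [13], as in Doerr's proof of that theorem [12].

**Lemma 4.** *For all constants $\alpha\ge1$ and $0<\beta\le1/4$ there is a constant $\eta>0$ with the following property. Let $z\in\{0,1\}^n$. Suppose every clan founded within distance $\beta n$ of $z$ has expected fertility at most $\alpha$, given the history up to the end of its founding generation. Then, with probability at least $1-\mu e^{-n/8}-4\cdot3^{-\eta n}$, no initial solution and none of the first $2^{\eta n}$ offspring lies within distance $\eta n$ of $z$.*

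**Proof.** Put $\gamma=\min\{1/(6\alpha),\sqrt\beta\}$, $r=\gamma^2n$, $\eta=\gamma^2/2$ and $\phi(x)=\gamma^{d(x,z)}$. Let $B$ be the ball of radius $r$ around $z$. By Hoeffding's inequality, $P_0$ meets $B$ with probability at most $\mu e^{-n/8}$. Condition on this not happening.

Let $x'$ be a mutant of $x$, and let $j=d(x,z)$. If $j\le r$, then

$$\begin{aligned}\mathbb E\big[\phi(x')\mathbf 1_{x'\ne x}\big]&=\phi(x)\Big(1-\frac1n\Big)^n\Big[\Big(1+\frac1{\gamma(n-1)}\Big)^j\Big(1+\frac\gamma{n-1}\Big)^{n-j}-1\Big]\\&\le\phi(x)\,\frac{e^{4\gamma}-1}{e}\le3\gamma\,\phi(x)\le\frac{\phi(x)}{2\alpha}.\end{aligned}$$

If $j>r$, then $\mathbb E\phi(x')\le(\gamma+1/n)^r\le e^\gamma\gamma^r\le2\gamma^r$.

Let $T=\lfloor2^{\eta n}\rfloor$. Let $X$ be the sum of $\phi$ over the founders in $B$ created in the first $T$ generations. Let $Y$ be the sum of $\phi$ over the parents in $B$ chosen in these generations. The two estimates give $\mathbb EX\le\mathbb EY/(2\alpha)+2T\gamma^r$.

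Every parent counted in $Y$ belongs to a clan whose founder is counted in $X$, so $\mathbb EY\le\alpha\,\mathbb EX$. Therefore $\mathbb EX\le4T\gamma^r$.

The first offspring within distance $\eta n=r/2$ of $z$ is a founder and has $\phi\ge\gamma^{r/2}$. By Markov's inequality, it appears within $T$ generations with probability at most $4T\gamma^{\eta n}\le4\cdot3^{-\eta n}$. ∎

## 3 Running Time Analysis for Polynomial Population Sizes

In this section we compare the two updates on LayeredKnapsack. We assume $\mu\le(m/2)^h/4$, which is the bound $c_hn^h$ of Table 1. All constants depend only on $h$.

Selection on this problem can be read off from the weights. List the members of a multiset $S$ by weight, $p_1\le\dots\le p_j$, and add the *walls* $p_0=0$ and $p_{j+1}=\Lambda$. The differences $p_{i+1}-p_i$ are the *gaps* of $S$. The *room* of a member is the product of its two adjacent gaps.

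**Lemma 5.** *The worst member of $S$ has the least room in $S$. If two members of $S$ have equal weight, then the worst member shares its weight with another member. If all weights are distinct, then*

$$0\le HV(S)-W\sum_{i=1}^jp_i(p_{i+1}-p_i)\le W/3.\tag{3}$$

**Proof.** The second claim is (R), and in that case the worst member has room 0.

If the weights are distinct, the members are pairwise incomparable. By (1), each contribution differs from $W$ times the room by at most $(q(1^n)+1)\Lambda=W/3$. Rooms are integers, so the first claim follows. Inequality (3) follows in the same way from $HV(S)=\sum_i(f_1(x_i)+1)(p_{i+1}-p_i)$. ∎

### 3.1 Analysis of the Deterministic Update

The idea is that a stable population must be Pareto optimal and almost evenly spaced. We have not tried to optimize the exponent.

**Theorem 1.** *Consider SMS-EMOA with the deterministic update on LayeredKnapsack, with $\mu\le(m/2)^h/4$. In all but an expected number of $O(\mu n^{12h+19})$ generations, the population consists of $\mu$ distinct inner Pareto optimal solutions, and every gap is within $\mu$ of $\Lambda/(\mu+1)$.*

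**Proof.** We have $V\le W\Lambda^2=O(n^{10h+15})$. By Lemma 3, it suffices to show that every $(2h+4)$-stable population has the stated form.

By Lemma 2(a), every non-dominated member is Pareto optimal. Suppose some member is redundant. Since $\mu\le L$, some weight that occurs is adjacent to a weight in $[0..L]$ that does not. By Lemma 2(b), one flip produces the missing weight. Putting the result in place of the redundant member increases the hypervolume, a contradiction. So all members are Pareto optimal and have distinct weights.

Suppose a member has gaps $a$ and $b\ge a+2$. By Lemma 2(b), one flip moves it one unit into the larger gap. This raises the sum in (3) by $(a+1)(b-1)-ab\ge1$, and so increases the hypervolume. Hence adjacent gaps differ by at most 1.

The $\mu+1$ gaps sum to $\Lambda$, so each is within $\mu$ of $\Lambda/(\mu+1)=\Omega(n^{h+3})$. In particular, each gap exceeds $m$, and all members are inner. ∎

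### 3.2 Analysis of the Stochastic Update

**Theorem 2.** *For every $h$ there is a constant $\eta>0$ such that the following holds for SMS-EMOA with the stochastic update on LayeredKnapsack, whenever $5\le\mu\le(m/2)^h/4$. With probability $1-2^{-\Omega(n)}$, no solution evaluated within the first $2^{\eta n}$ generations lies within Hamming distance $\eta n$ of an inner Pareto optimal solution.*

We will bound the fertility of clans near the inner Pareto optimal solutions and apply Lemma 4. Four lemmas prepare this. Offspring often land far from all members (Lemma 6). This prevents the population from staying crowded (Lemma 7). Among well-separated solutions, a suitable sample makes a parent lose against its own child (Lemma 8). Together these bound the lifetime of a solution (Lemma 9). All probabilities and expectations below are conditional on an arbitrary history.

Put $U=m^{h+2}/2$, and note that $\sqrt{2\Lambda}=o(U)$. An offspring is *far* if its weight is at distance at least $U$ from both walls and from the weights of all members of $P_t$.

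**Lemma 6.** *In every generation, the offspring is far with probability at least $\rho:=1/(2e(2h+4)^h)$.*

**Proof.** Fix the parent. Consider the $m^h$ mutations that flip exactly one item in each of the top $h$ levels and nothing else. Each has probability at least $1/(en^h)$. Each changes the weight by $2U\sum_{j=0}^{h-1}d_jm^j$, where $|d_j|\in[1..m]$ is the index flipped in level $h+2+j$.

The value of this sum determines $d_0$ modulo $m$, which leaves at most two choices for $d_0$. The same then holds for $d_1$, and so on. Hence at most $2^h$ of these mutations produce any one weight.

The resulting weights are congruent modulo $2U$. So each of the $\mu+2$ members and walls is at distance less than $U$ from at most one of them. At most $(\mu+2)2^h\le m^h/2$ of the mutations therefore fail to be far. ∎

Call a member of a population *cramped* if its room is at most $2\Lambda$. Call the population *loose* if at most $K:=\lceil420/\rho\rceil$ members are cramped. Define

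$$\Psi(S)=\sum_{\text{gaps }g\text{ of }S}\min\{g/U,1\},$$

so that $0\le\Psi(P_t)\le\mu+1$.

**Lemma 7.** *Always $\Psi(P_{t+1})-\Psi(P_t)\ge-1$. If $P_t$ is not loose, this difference has expectation at least $\rho/2$.*

**Proof.** Adding the offspring splits a gap. This never decreases $\Psi$, and it increases $\Psi$ by 1 if the offspring is far. Removing a member whose gaps in $Q$ are $a$ and $b$ decreases $\Psi$ by at most $\min\{a/U,b/U,1\}$.

Suppose $P_t$ is not loose. Take every third cramped member in the order by weight, and group it with its neighbors in the ordered population. This gives at least $K/3$ disjoint groups of size at most three. By Lemma 1(a), some group is entirely sampled, except with probability at most $105/K\le\rho/4$.

If this happens, the sample has a member of room at most $2\Lambda$. By Lemma 5, the removed member then has a gap of at most $\sqrt{2\Lambda}$ in the sample, and hence also in $Q$. The expected change of $\Psi$ is thus at least $\rho-\rho/4-\sqrt{2\Lambda}/U\ge\rho/2$. ∎

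A set $R$ of solutions other than $x$ is a *frame* for $x$ if $|R|\ge s-1$ and every member of $R$ has room greater than $2\Lambda$ in $R\cup\{x\}$. No gap exceeds $\Lambda$. So both gaps of each member of $R$ are at least 3, and all weights in $R\cup\{x\}$ are distinct.

**Lemma 8.** *Let $R$ be a frame for $x$. There are $\delta\in\{-1,1\}$ and disjoint sets $I,O\subseteq R$, each of size at most one, with the following property. If $w(x')=w(x)+\delta$ and $I\subseteq R'\subseteq R\setminus O$, then $x$ is the worst member of $R'\cup\{x,x'\}$.*

**Proof.** Consider the two gaps of $x$ in $R\cup\{x\}$.

- If they differ by at least 2, let $\delta$ point into the larger one, and let $O=\emptyset$.
- Otherwise, let $\delta$ point to a side on which the neighbor of $x$ is not a wall, and let $O$ consist of that neighbor. Deleting it enlarges the gap on that side by at least 3.

In both cases, let $I$ consist of the neighbor on the opposite side, or let it be empty if that neighbor is a wall.

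In $R'\cup\{x\}$, the gap $b$ of $x$ in direction $\delta$ and its other gap $a$ now satisfy $b\ge a+2$. After inserting $x'$, the room of $x$ is $a$ and the room of $x'$ is $b-1>a$.

For a member of $R'$, passing from $R$ to $R'$ does not shrink its gaps. Inserting $x'$ shrinks at most one of them, by 1. Its room therefore still exceeds $\Lambda\ge a$. So $x$ is the unique member of least room, and Lemma 5 applies. ∎

Call $x$ *movable* if it contains at least $m/2$ gold items and misses at least $m/2$ plain items. Mutating a movable $x$ gives each of the weights $w(x)\pm1$ with probability at least $m/(2en)=\Omega(1)$. Fix the constant

$$\mu_1=\max\{4(K+5),\lceil100/\rho^2\rceil\}.$$

**Lemma 9.** *Let $x$ be movable. From any population, the number $\tau$ of generations until the population first contains no copy of $x$ satisfies $\mathbb E\tau=O(\mu)$.*

**Proof.** We first claim that there are constants $K'$ and $\kappa>0$ such that, from a loose population containing $x$, all copies of $x$ disappear within $K'$ generations with probability at least $\kappa/\mu$.

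Suppose the population contains a frame $R$ for $x$. Consider the following sequence of events.

1. In each generation that starts with at least two copies of $x$, the offspring is far, and the sample consists of two specified copies of $x$ and members of $R$. By Lemma 5, a copy of $x$ is removed.
2. When one copy is left, it is chosen as the parent, and the offspring $x'$ has weight $w(x)+\delta$. The sample has the form $R'\cup\{x,x'\}$ from Lemma 8. The last copy is then removed.

The frame stays in the population throughout. The required samples exist because $s\ge3$ and $|R|\ge s-1$. Each required mutation outcome has probability $\Omega(1)$, and choosing the parent in step 2 has probability $1/\mu$. It remains to find a frame, and to bound the number of steps and the probabilities of the samples.

*Case $\mu\ge\mu_1$.* Let $R$ consist of the members that are neither cramped nor equal to $x$. Deleting members does not reduce rooms, and $|R|\ge\mu-K-1\ge s-1$, so $R$ is a frame. Repeated copies of $x$ are cramped, so there are at most $K$ copies. In each step $|Q\setminus R|\le K+2$, so the requirement on the sample prescribes the status of at most $K+4$ members. By Lemma 1(b), it is met with probability at least $4^{-(K+4)}$.

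*Case $\mu<\mu_1$.* Now every $s$-subset of $Q$ is the sample with probability at least $2^{-\mu_1}$, and there are fewer than $\mu_1$ copies of $x$. We first build a frame in $s-1$ generations. In each of them, we require that the offspring is far, and that the sample avoids one fixed copy of $x$ and all offspring created in these generations. This is possible because $s\le\mu+1-s$, and it has probability $\Omega(1)$. The $s-1$ offspring form a frame, since together with $x$ each of them has room at least $U^2>2\Lambda$.

This proves the claim. Now start a trial of $K'$ generations whenever the population is loose and no trial is running. The expected number of trials started before time $\tau$ is at most $\mu/\kappa$. So the expected number of loose generations before $\tau$ is at most $K'\mu/\kappa$.

Let $N$ be the number of other generations before $\min\{\tau,T\}$. Summing Lemma 7 up to this time gives

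$$\frac\rho2\,\mathbb EN-\frac{K'\mu}\kappa\le\mu+1.$$

Letting $T\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** Consider a clan whose solution $x$ is movable. We show that its expected fertility is $O(1)$.

Count time from the end of its founding generation. Let $c_t$ be its size in $P_t$, so that $c_0\le1$, and let $\tau$ be as in Lemma 9. The expected fertility is $\frac1\mu\mathbb E\sum_{t<\tau}c_t$. If $\mu<\mu_1$, this is at most $\mathbb E\tau=O(1)$. So assume $\mu\ge\mu_1$.

Let $D_t$ be $\mu$ minus the number of distinct weights in $P_t$. Then $c_t\le D_t+1$ and $|D_{t+1}-D_t|\le1$. A far offspring adds a new weight. The population contains at least $D_t/2$ disjoint pairs of equal weight, and by Lemma 5 no weight is lost if one such pair is sampled. For $D_t\ge1$, Lemmas 6 and 1(a) therefore give

$$\mathbb E[D_{t+1}-D_t\mid\mathcal F_t]\le-\rho+70/D_t,\tag{4}$$

where $\mathcal F_t$ is the history up to $P_t$. Let $\sigma$ be the first time with $D_t\le140/\rho$, or $\tau$ if that is earlier. We split the sum at $\sigma$.

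*Before $\sigma$.* Put $\theta=10/\rho$ and $Z_t=c_te^{\theta D_t/\mu}$. Here the right side of (4) is at most $-\rho/2$. The clan grows by at most one, and it grows with probability at most $c_t/\mu$. Using $\mu\ge\theta^2$ and $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t\Big(1-\frac{\theta\rho}{2\mu}+\frac{\theta^2}{\mu^2}+\frac{e^{\theta/\mu}}\mu\Big)\le Z_t\Big(1-\frac1\mu\Big).$$

Since $c_t\le Z_t$ and $Z_0\le e^\theta$, it follows that $\mathbb E\sum_{t<\sigma}c_t\le e^\theta\mu$.

*From $\sigma$ on.* By (4), we have $\mathbb E[D_{t+1}^2-D_t^2\mid\mathcal F_t]\le141-2\rho D_t$, and this also holds when $D_t=0$. Summing over $\sigma\le t<\tau$ gives

$$2\rho\,\mathbb E\sum_{\sigma\le t<\tau}D_t\le(140/\rho)^2+141\,\mathbb E\tau=O(\mu).$$

Since $c_t\le D_t+1$, this part also contributes $O(\mu)$. Hence the expected fertility is $O(1)$.

By Lemma 2(c), every solution within distance $m/2=n/(4h+8)$ of an inner Pareto optimal solution is movable. So Lemma 4 applies to each inner Pareto optimal solution, with the same constants. There are at most $L=n^{O(1)}$ of them, and a union bound completes the proof. ∎

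Theorems 1 and 2 separate polynomial from exponential time for every $5\le\mu\le(m/2)^h/4$. Since Theorem 2 covers all evaluated solutions, an archive that only records solutions does not help.

The front has size $M=\Theta(n^{2h+3})$. The failure thus extends up to $\mu=\Theta(M^{h/(2h+3)})$, and this exponent tends to $1/2$ as $h$ grows. On this instance, the lost bonus is small relative to $f_1$. The next section gives a loss by a constant factor.

## 4 Running Time Analysis for Constant Population Sizes

For constant $\mu$, no special construction is needed. We prove an upper bound for the deterministic update on TiltedOneMinMax, and then a lower bound for the stochastic update on a whole class of problems containing it.

### 4.1 Analysis of the Deterministic Update

**Theorem 3.** *Consider SMS-EMOA with the deterministic update and constant $\mu\ge2$ on TiltedOneMinMax. In all but an expected number of $O(n^5)$ generations, the population consists of $\mu$ distinct Pareto optimal solutions, each with at least $4^{-\mu}n$ ones and at least $4^{-\mu}n$ zeros.*

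**Proof.** We apply Lemma 3 with $\ell=2$ and $V=O(n^3)$. Consider a 2-stable population. Its non-dominated members are Pareto optimal, since a swap would improve any other. No member is redundant, since it could be replaced by a missing $z_{j\pm1}$ next to a present $z_j$. So the population is $z_{j_1},\dots,z_{j_\mu}$ with $j_1<\dots<j_\mu$.

Put $j_0=0$ and $j_{\mu+1}=n+1$. Fix $i$, and let $g=j_i-j_{i-1}$ and $g'=j_{i+1}-j_i$. By (1), the contribution of $z_{j_i}$ is $ag'$ for some $a$ with $ng\le a\le2ng+1$.

- If $g'\ge2g+3$, replacing it by $z_{j_i+1}$ gives a contribution of at least $(a+n)(g'-1)>ag'$.
- If $g\ge2g'+3$, replacing it by $z_{j_i-1}$ gives a contribution of at least $(a-2n)(g'+1)>ag'$.

Hence $g+2$ and $g'+2$ are within a factor of 2 of each other. The $\mu+1$ differences sum to $n+1$, so each is at least $n/((\mu+1)2^\mu)-2\ge4^{-\mu}n+1$. ∎

### 4.2 Analysis of the Stochastic Update

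The idea is that, with constant probability, a solution fills the sample with its own descendants and loses against them.

**Theorem 4.** *For all constants $\mu\ge5$, $\lambda\ge1$ and $0<\beta\le1/2$, there is a constant $\eta>0$ with the following property. Let*

$$f_1(x)=\sum_{i=1}^na_ix_i,\qquad f_2(x)=\sum_{i=1}^nb_i(1-x_i),$$

*with positive coefficients satisfying $a_i\le\lambda a_j$ and $b_i\le\lambda b_j$ for all $i,j$. Let $z$ be any solution with at least $\beta n$ ones and at least $\beta n$ zeros. With probability $1-2^{-\Omega(n)}$, SMS-EMOA with the stochastic update evaluates no solution within distance $\eta n$ of $z$ in the first $2^{\eta n}$ generations.*

**Proof.** Rescaling an objective together with its reference coordinate does not change the algorithm. So assume that all coefficients lie in $[1,\lambda]$ and that the reference point has negative coordinates.

Let $x$ be a member of the population with $d(x,z)\le\beta n/2$. It has at least $\beta n/2$ ones and at least $\beta n/2$ zeros. Put $u=\lfloor\lambda^2\rfloor+1$. Consider a round of $s-1$ generations that creates, in order:

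- $y_0$ from $x$, by flipping a single one;
- $y_1$ from $x$, by flipping a single zero;
- $y_i$ from $y_{i-1}$, by flipping $u$ zeros, for $2\le i\le s-2$.

In all but the last of these generations, we require the sample to avoid a fixed copy of $x$ and the $y_i$ created so far. This is possible since $s\le\mu+1-s$. In the last generation, we require the sample to be exactly $\{y_0,x,y_1,\dots,y_{s-2}\}$. As $\mu$ is constant, the round has probability $\Omega(1)$.

The solutions in the last sample are pairwise incomparable and listed by increasing $f_1$. By (1), the contribution of $x$ is at most $\lambda^2$. That of $y_0$ is at least $|y_0|_1=\Omega(n)$, and that of $y_{s-2}$ is at least $|y_{s-2}|_0=\Omega(n)$. Every other $y_i$ contributes at least $u>\lambda^2$. So the round removes one copy of $x$ and creates none.

At most $\mu$ consecutive rounds remove all copies. Hence, from any population, $x$ disappears within $\mu^2$ generations with probability $\Omega(1)$. Every clan within distance $\beta n/2$ of $z$ thus has expected lifetime $O(1)$, and so expected fertility $O(1)$. Lemma 4 gives the claim. ∎

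To compare Theorems 3 and 4, apply Theorem 4 to TiltedOneMinMax with $\lambda=2$ and $\beta=4^{-\mu}$, and take a union bound over the $z_j$ with $\beta n\le j\le(1-\beta)n$. The deterministic update fills its population with such solutions in $O(n^5)$ expected generations. With probability $1-2^{-\Omega(n)}$, the stochastic update comes near none of them in $2^{\eta n}$ generations.

The loss is also visible in the objective values. If $|x|_1=j$ and $d(x,z_j)=2v$, then $f_1(z_j)-f_1(x)\ge v^2$, because $v$ of the last $j$ positions have been exchanged for $v$ earlier ones. Moreover, $f_1(z_j)\le2n^2$. So, on the same event, every solution evaluated in this period with $j\in[\beta n,(1-\beta)n]$ ones satisfies

$$f_1(x)\le(1-\eta^2/8)\,f_1(z_j),\qquad f_2(x)=f_2(z_j).$$

## 5 A Guarded Stochastic Update

The speed-up on OneJumpZeroJump in [1] comes from randomizing which redundant solution is removed. Our lower bounds come from removing solutions that are not redundant. One test separates the two effects.

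**Algorithm 2 (guarded stochastic update).** Draw the sample and find its worst member $z$, as in the stochastic update. If $z$ is redundant in $Q$, remove it. Otherwise, remove the worst member of $Q$.

**Theorem 5.** *(a) Theorems 1 and 3 also hold for the guarded update.*

*(b) If every set of pairwise incomparable solutions has fewer than $s$ elements, then the guarded update coincides with the stochastic update.*

**Proof.** (a) Removing a redundant member preserves $HV(Q)$. So the guarded update satisfies (2), which is the only property of the update used in the two proofs.

(b) Every sample has a redundant member. By (R), its worst member is redundant in the sample, and hence in $Q$. ∎

On OneJumpZeroJump with parameter $k$, sets of pairwise incomparable solutions have at most $n-2k+3$ elements [15]. For $\mu\ge2(n-2k+4)$, the guarded update therefore keeps the bound of $O(\sqrt k\,\mu^2n^k/2^{k/2})$ expected generations from [1, Theorem 3].

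Part (b) also applies to LayeredKnapsack when $\mu\ge2M+1$, where $M=L+1$ is the front size. The unguarded stochastic update then satisfies (2). Every population has a redundant member, so by the proof of Theorem 1 a $(2h+4)$-stable population covers the whole front. By Lemma 3, this takes $O(\mu n^{12h+19})$ expected generations. The failure in Theorem 2 thus needs both the stochastic update and a small population.

## 6 Conclusion

The population size assumption of Bian et al. does more than protect solutions already found. Without it, the stochastic update can keep SMS-EMOA away from all inner Pareto optimal solutions of a linear problem for exponential time, while the deterministic update reaches them in polynomial time. Accepting the random choice only when it is redundant removes this failure on our problems and preserves the speed-up on OneJumpZeroJump.

We do not know whether such a failure can occur for population sizes between $M^{1/2}$ and $M$. Our proofs also do not cover crossover, protected boundary points, or NSGA-II.
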